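# Removing Model Bias to All Orders: A Threshold Theorem for Predictor-Corrector Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a simulator with a fixed inverse-polynomial error is, up to polynomial factors, as useful for policy optimization as a perfect one. Suppose exact knowledge of the dynamics would let a learner compete with a policy class, from any starting state, using polynomially many episodes. Then a slightly wrong simulator achieves every accuracy $\alpha$ with polynomially many ordinary real episodes. The tolerated error does not depend on $\alpha$, and no realizability, rank or mixing assumption is made. Our algorithm, OBOE, predicts importance weights in the simulator and cancels their errors with signed combinations of real episodes. We also locate the threshold. For horizon $H$, per-step squared Hellinger error $\delta$, and a simulator with coverability $C$ from every state, the logarithm of the worst-case sample complexity is $1+\min\{H,C\delta H\}$ up to polylogarithmic factors.

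## 1 Introduction

Real interaction is expensive in reinforcement learning (RL), so policies are often trained in simulation. Simulators are never exact, and a policy optimized in one inherits a bias that further simulation cannot remove (Kearns & Singh, 2002). One would like to keep the speed that a model provides and remove its bias with a modest amount of real data.

Cheng et al. (2019) designed PicCoLO for this purpose. It follows a gradient predicted by the model and then corrects the step with a real gradient. Model error affects only the constant in its regret bound. That bound concerns convex surrogate losses, however, and does not imply that the best policy in the class is found.

Several other approaches use real data to overcome model error. Control variates reduce the variance of individual updates (e.g., Hemo et al., 2026). Wagenmaker et al. (2024) transfer exploration policies and obtain global guarantees, assuming low rank, reachability and Bellman completeness. Doubly robust estimators with marginal density ratios leave a bias that is a product of two errors (Kallus & Uehara, 2019). With only a policy class and no model, learning can require $2^{\Omega(H)}$ samples even under constant coverability (Jia et al., 2023; Krishnamurthy et al., 2025).

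In this paper, we determine when a wrong simulator lets a learner find the best policy in an arbitrary class without bias.

1. **A threshold theorem.** Whenever a perfect simulator would give polynomial sample complexity from every state, so does one with a fixed inverse-polynomial error (Theorem 1). The requirement "from every state" is necessary (Proposition 2).
2. **The location of the threshold.** The sample complexity is polynomial when $C\delta H$ is polynomially small, and exponential in $\min\{H,C\delta H\}$ when it is large (Theorems 2 and 3).
3. **The effect of relative accuracy.** If transition probabilities have relative error $\rho$, the exponent becomes $\rho^2H$ up to logarithms (Theorem 4).

The upper bounds come from a connection to derandomization. We treat the simulator as a weak pseudorandom generator for the real trajectory. We then extend the error reduction developed for branching programs (Chattopadhyay & Liao, 2020; Cohen et al., 2021; Pyne & Vadhan, 2021). Appendix A explains what is borrowed. All results concern sample complexity, and we make no claim about running time.

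## 2 Problem Definition

We consider a Markov decision process with $A\ge2$ actions, unknown kernel $P$, and finite layers $\mathbb S_0=\{s_0\},\mathbb S_1,\dots,\mathbb S_H$, where $H\ge2$. No bound depends on the sizes of the layers. At each time $t=1,\dots,H$ the learner observes a cost $c_t\in[0,1]$, whose unknown law depends only on $(s_t,a_t)$. Given a finite class $\Pi$ of Markov policies, we wish to solve

$$\min_{\pi\in\Pi}J(\pi),\qquad J(\pi)=\mathbb E^\pi\sum_{t=1}^Hc_t .$$

The learner can only run episodes from $s_0$. Its exploration policies and its output $\hat\pi$ may be randomized and history dependent. It has *accuracy* $\alpha\in(0,\frac12]$ if $\mathbb EJ(\hat\pi)\le\min_\Pi J+\alpha$.

A *simulator* is a known kernel $\hat P$. It is *$\delta$-accurate*, for a known $\delta\in(0,1]$, if

$$\sum_{s'}\Big(\sqrt{P(s'|s,a)}-\sqrt{\hat P(s'|s,a)}\Big)^2\le\delta\qquad\text{for all }(s,a).$$

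This holds if the KL divergence is at most $\delta$, or if the total variation distance is at most $\delta/2$.

Let $U^\pi_{ij}$ and $\hat U^\pi_{ij}$ be the real and simulated transition matrices of $\pi$ from layer $i$ to layer $j$. We usually omit $\pi$. The norm $\|\cdot\|$ of a matrix is its largest absolute row sum.

We use two measures of difficulty, both of which depend only on $\hat P$ and $\Pi$.

**Exact-model complexity.** Let $N_0(\zeta)$ be the least $n\ge1$ with the following property. For every state $s$, if episodes start at $s$ and the dynamics are exactly $\hat P$, some algorithm attains accuracy $\zeta$ with $n$ episodes for every cost law.

**Restart coverability.** This is the coverability of Xie et al. (2023), maximized over starting states:

$$C=\max_{i<j}\ \max_{s\in\mathbb S_i}\ \sum_{s'\in\mathbb S_j}\max_{\pi\in\Pi}\hat U^\pi_{ij}(s,s').$$

For example, $C\le n$ if the simulated state consists of an arbitrary uncontrolled process and a controlled part with $n$ values. Such a system can have exponential rank and need never forget its past.

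## 3 Policy Evaluation as Error Reduction

Evaluating $\pi$ amounts to estimating the products $U_{0t}$. Importance sampling pays a factor $A$ for each step. With a simulator we can instead pay once for a whole interval, at the price of an error.

### 3.1 Predictions over Intervals

Fix an interval $[i,j]$ of length $\ell\ge2$ and a state $s\in\mathbb S_i$. Choose an exploration policy $\mu$ and a clipping level $K$, neither depending on $\pi$. Let $\nu$ and $\hat\nu$ be the real and simulated laws of $s_j$ when $\mu$ is run from $s$. With $\hat u=\hat U_{ij}(s,\cdot)$, define

$$w(s')=\min\{K,\ \hat u(s')/\hat\nu(s')\},\qquad M_{ij}(s,s')=\nu(s')\,w(s'),\tag{1}$$

where $w=0$ wherever $\hat\nu=0$. The learner can compute $w$, and $M_{ij}$ is the expected result of using it in the real environment.

On a unit interval we play a uniformly random action and use the weight $A\pi(a|s)$. Thus $M_{i,i+1}=U_{i,i+1}$ exactly. We let $M_{ii}$ be the identity.

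**Lemma 1.** *Suppose $\sum_{s'}(\hat u-K\hat\nu)_+\le\zeta$ and $\sum_{s'}\hat\nu w^2\le v$ for all $s$ and $\pi$, where $v\ge1$. If the simulator is $\delta$-accurate, then*

$$\|M_{ij}-U_{ij}\|\le\zeta+4\sqrt{v\ell\delta}+K\ell\delta,\qquad \sum_{s'}\nu w^2\le2v+2K^2\ell\delta .$$

**Lemma 2.** *The exploration policies can be chosen, using only $\hat P$ and $\Pi$, to satisfy the hypotheses of Lemma 1 in either of two ways:*

*(a) for any given $\zeta$, with $K=v=N_0(\zeta)+1$;*

*(b) for every $K>0$, with $v=C$ and $\zeta=C/(4K)$.*

Both lemmas are proved in Appendix B.

### 3.2 Products of Predictions

A *word* with $n$ letters is a sequence $T=(0=t_0<\dots<t_n=t)$. We write $M_T=M_{t_0t_1}\cdots M_{t_{n-1}t_n}$. To *run* $T$, we execute its exploration policies in succession within one real episode, each from the state actually reached and with fresh randomness.

Let $w_T$ be the product of the resulting weights. The Markov property gives

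$$\mathbb E\big[w_T\mathbf 1\{s_t=s'\}\big]=M_T(s_0,s'),\qquad \mathbb E[w_T^2]\le V^n,\tag{2}$$

where $V\ge A$ bounds the conditional second moment of each weight. It therefore suffices to approximate $U_{0t}$ by a signed combination of short words.

## 4 Predictor-Corrector Learning to All Orders

### 4.1 The OBOE Idea

Split an interval into two halves, and write $M_1=U_1+R_1$ and $M_2=U_2+R_2$ for their predictions. Then

$$U_1M_2+M_1U_2-M_1M_2=U_1U_2-R_1R_2 .$$

Each term on the left contains at most one unknown factor. We can replace that factor recursively until we reach unit intervals, where predictions are exact. The words stay short, and the remaining error is quadratic in the prediction errors. OBOE (Off-policy Bias-free Order-$k$ Estimation) carries this cancellation to any order $k$.

### 4.2 The Algorithm

Fix integers $2\le b\le H$, $D\ge1$ and $1\le L\le b^D$. For each interval $I$ of length $\ell\le L$ we define a matrix polynomial $X_I(z)$. It equals the prediction $M_I$ at $z=0$ and the truth $U_I$ at $z=1$.

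For a unit interval, let $X_I(z)=M_I$. Otherwise, split $I$ at $t_0<\dots<t_n$ into $n=\min\{b,\ell\}$ children $I_q=[t_{q-1},t_q]$, each of length at most $\lceil\ell/b\rceil$. Define block matrices indexed by $0\le p,q\le n$, with all other blocks zero:

$$\begin{aligned}\mathbf M_{pq}&=M_{t_pt_q}&&(p\le q),\\
\mathbf F_{pq}(z)&=z\big(M_{t_pt_{q-1}}M_{I_q}-M_{t_pt_q}\big)+M_{t_pt_{q-1}}\big(X_{I_q}(z)-M_{I_q}\big)&&(p<q).\end{aligned}\tag{3}$$

Set $\mathbf X=\sum_{m=0}^n\mathbf F^m\mathbf M$ and $X_I=\mathbf X_{0n}$.

To treat $[0,t]$, cut it into at most $B=\lceil H/L\rceil$ intervals of length at most $L$. Multiply their polynomials, discard all powers of $z$ above $k$, and set $z=1$. The result is a combination $\sum_T\gamma_TM_T$. Its integer coefficients depend only on $(t,b,L,k)$.

**Lemma 3 (Correction).** *Suppose $\|M_{ij}-U_{ij}\|\le\sqrt{\omega(j-i)}$ whenever $j-i\le L$, and suppose*

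$$r:=\big(32\,bD\sqrt{\omega L}\big)^{-1}\ge2 .$$

*Then every word in the combination has at most $B+2Dk$ letters, and*

$$\sum_T|\gamma_T|\le2^B(6b)^{Dk},\qquad\Big\|\sum_T\gamma_TM_T-U_{0t}\Big\|\le2^Br^{-k}.$$

The proof is in Appendix C.

> **Algorithm 1: OBOE**
>
> 1. *Prediction Step.* Compute the exploration policies and the weights (1) in the simulator.
> 2. *Data collection.* For each $t$, let $W=\sum_T|\gamma_T|$. Repeatedly draw a word $T$ with probability $|\gamma_T|/W$, run it, play a uniformly random action $a_t$, and record $c_t$.
> 3. *Correction Step.* For each $\pi\in\Pi$ and each $t$, estimate $\mathbb E^\pi c_t$ by the median of means of
> $$Z=W\operatorname{sign}(\gamma_T)\,w_T\,A\pi(a_t|s_t)\,c_t .$$
> 4. Return the policy with the smallest estimated total cost.

### 4.3 Summary: Why Does OBOE Work?

The real transition matrices satisfy $U_{ik}=U_{ij}U_{jk}$, whereas the predictions generally do not. Their failure to multiply correctly can be measured on real episodes. Together with the exact unit intervals, it determines their errors. Lemma 3 shows that the resulting expansion converges geometrically. The data do not depend on $\pi$, so one batch of episodes serves the whole class.

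## 5 Theoretical Analysis

The upper bounds and Proposition 2 are proved in Appendix D. The lower bounds are proved in Appendix E.

### 5.1 Convergence Properties

**Proposition 1.** *Suppose the hypotheses of Lemma 3 hold for all $\pi\in\Pi$, and let $k=\lceil(B+\log_2(8H/\alpha))/\log_2r\rceil$. Then OBOE attains accuracy $\alpha$ with*

$$(HV)^{O(B+Dk)}\,\alpha^{-2}\log(|\Pi|/\alpha)$$

*episodes.*

Our main result applies to every simulator and every policy class.

**Theorem 1 (Threshold theorem).** *Let $0<\zeta\le(40H)^{-3}$ and $N_0=N_0(\zeta)$. If the simulator is $\delta$-accurate with $\delta\le\zeta^2/(2HN_0)$, then for every $\alpha$, OBOE attains accuracy $\alpha$ with*

$$(AHN_0)^{O\left(1+\frac{\log(1/\alpha)}{\log(1/\zeta)}\right)}\,\alpha^{-2}\log(|\Pi|/\alpha)$$

*episodes.*

*In particular, consider a family of problems with $A,H,\log|\Pi|\le n$ and $N_0(\zeta)\le\mathrm{poly}(n,1/\zeta)$. There is a $\delta_0=1/\mathrm{poly}(n)$, independent of $\alpha$, such that a $\delta_0$-accurate simulator yields every accuracy $\alpha$ with $\mathrm{poly}(n,1/\alpha)$ episodes.*

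The quantity $N_0$ refers to all starting states, although real episodes start only at $s_0$. This is unavoidable. A *flagged* simulator has one additional state bit, initially $0$, which the simulator never changes and the policies in $\Pi$ ignore. Flagging does not change $N_0$.

**Proposition 2.** *Suppose $N\ge1$ episodes give accuracy $\delta\zeta/2$ in every environment for which the flagged simulator is $\delta$-accurate. Then $N_0(\zeta)\le N$.*

For flagged simulators, polynomial learning at a fixed inverse-polynomial error is therefore possible *if and only if* $N_0$ is polynomial.

We next locate the threshold. Write $\lambda=C\delta H$ and $\Lambda=ACH$.

**Theorem 2.** *With a $\delta$-accurate simulator, accuracy $\alpha$ is attained with the following numbers of episodes.*

*(a) If $\lambda\le\Lambda^{-\eta}$ for some $\eta\in(0,1]$, then*
$$N\le c_\eta\,(\Lambda/\alpha)^{O(1/\eta^2)}\log(2|\Pi|),$$
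*where $c_\eta$ depends only on $\eta$.*

*(b) For every $\lambda$,*
$$N\le\Lambda^{O\left((\lambda\log^2H+\log(H/\alpha))\log H\right)}\log(2|\Pi|).$$

### 5.2 Lower Bounds

**Theorem 3.** *Let $C,H\ge2$ be integers and let $\delta\in(0,1]$. The following hold for every algorithm, in the worst case over problems with $A=2$, $|\Pi|\le2^H$, and a $\delta$-accurate simulator of restart coverability at most $C$.*

*(a) Accuracy $\frac12$ requires $N+1\ge\frac14\exp(\min\{H,\lambda\}/24)$.*

*(b) If the only cost is a known function of the final state, accuracy $c\min\{1,\sqrt{\delta H}\}$ requires the same number of episodes. Here $c>0$ is an absolute constant.*

*(c) Fix $\eta\in(0,1)$. Any bound $\mathrm{poly}(\Lambda,\log|\Pi|)\,\alpha^{-e}$ that holds whenever $\lambda\le\Lambda^{-\eta}$ must have $e\ge\frac1{2\eta}-1$.*

Importance sampling uses $A^{O(H)}\alpha^{-2}\log(|\Pi|/\alpha)$ episodes. Theorems 2(b) and 3(a) thus identify the exponent as $1+\min\{H,\lambda\}$, up to polylogarithmic factors.

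In the setting of part (b), planning in the simulator already has suboptimality at most $2\sqrt{\delta H}$. Improving on it by more than a constant factor therefore takes exponentially many episodes above the threshold. Part (c) shows that the degree of the polynomial must diverge as the threshold is approached.

The factor $C$ in $\lambda$ comes from rare transitions that are wrong in relative terms. Excluding such errors nearly removes it.

**Theorem 4.** *If $|P-\hat P|\le\rho\hat P$ entrywise, with $\rho\in(0,1]$, then Theorem 2 holds with $\lambda=2\rho^2H\ln(eC)$. Conversely, even for $C=1$, $A=2$ and $|\Pi|=2^H$, accuracy $\frac12$ can require $N+2\ge\frac14e^{\rho^2H/8}$.*

### 5.3 Comparison

Table 1 compares the approaches. Each of the first three is either efficient or unbiased, while OBOE is both.

*Table 1: Guarantees for a single terminal cost when $\lambda\le\Lambda^{-\eta}$. Factors of $\log|\Pi|$ are omitted.*

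| Algorithm | Remaining bias | Real episodes |
|---|---|---|
| Planning in the simulator (known cost) | $O(\sqrt{\delta H})$ | $0$ |
| Prediction Step alone | $O(\sqrt{C\delta H})$ | $\mathrm{poly}(\Lambda/\alpha)$ |
| Importance sampling | $0$ | $A^{O(H)}\,\tilde O(\alpha^{-2})$ |
| OBOE | $0$ | $\mathrm{poly}(\Lambda/\alpha)$ |

## 6 Conclusion

Model bias has a threshold. Below it, polynomially many ordinary episodes remove the bias for an arbitrary policy class. Above it, real data may be of almost no help. Three questions remain: whether the correction can be computed efficiently for natural classes, whether uniform accuracy can be weakened to average accuracy, and where the optimal degree lies between $1/\eta$ and $1/\eta^2$.

## References

- Ahmadinejad, Kelner, Murtagh, Peebles, Sidford, Vadhan. High-precision estimation of random walks in small space. FOCS, 2020.
- Amortila, Foster, Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.
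- Braverman, Cohen, Garg. Pseudorandom pseudo-distributions with near-optimal error for read-once branching programs. SIAM J. Comput., 2020.
- Chattopadhyay, Liao. Optimal error pseudodistributions for read-once branching programs. CCC, 2020.
- Chattopadhyay, Liao. Recursive error reduction for regular branching programs. arXiv:2309.04551, 2023.
- Chen, Hoza, Lyu, Tal, Wu. Weighted pseudorandom generators via inverse analysis of random walks and shortcutting. FOCS, 2023.
- Cheng, Yan, Ratliff, Boots. Predictor-corrector policy optimization. ICML, 2019.
- Cohen, Doron, Renard, Sberlo, Ta-Shma. Error reduction for weighted PRGs against read once branching programs. CCC, 2021.
- Gubinelli. Controlling rough paths. J. Funct. Anal., 2004.
- Hemo, Sefi, Mutti, Tamar, Levy. Simulation-aided reinforcement learning with control variates. arXiv:2611.12643, 2026.
- Jia, Li, Rakhlin, Sekhari, Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.
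- Kallus, Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. arXiv:1909.05850, 2019.
- Kearns, Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
- Krishnamurthy, Li, Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- Liu, Li, Tang, Zhou. Breaking the curse of horizon. arXiv:1810.12429, 2018.
- Pyne, Vadhan. Pseudodistributions that beat all pseudorandom generators. CCC, 2021.
- Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.
- Rowland et al. Conditional importance sampling for off-policy learning. AISTATS, 2020.
- Sekhari, Dann, Mohri, Mansour, Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519, 2021.
- Shi, Wan, Chernozhukov, Song. Deeply-debiased off-policy interval estimation. arXiv:2105.04646, 2021.
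- Wagenmaker, Huang, Ke, Boots, Jamieson, Gupta. Overcoming the sim-to-real gap. arXiv:2410.20254, 2024.
- Xie, Foster, Bai, Jiang, Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

## Appendix A. Relationship between OBOE and Existing Algorithms

**Off-policy evaluation.** The weights (1) are marginal importance weights (Liu et al., 2018; Rowland et al., 2020), conditioned on the start of an interval. The closest higher-order estimator is that of Shi et al. (2021), who repeatedly debias a Q-function using conditional density ratios. Their guarantee is asymptotic and concerns one policy. It assumes stationary mixing data, bounded ratios and convergent nuisance estimates. Here the simulator stays wrong, the system need not mix, and the guarantee is finite-sample and uniform over $\Pi$.

**Error reduction.** Signed combinations were introduced to the derandomization of branching programs by Braverman et al. (2020). For $D=1$, recursion (3) is the Richardson iteration of Ahmadinejad et al. (2020), Cohen et al. (2021) and Pyne & Vadhan (2021). For $b=2$, its truncations are the recursion of Chattopadhyay & Liao (2020). Chen et al. (2023) and Chattopadhyay & Liao (2023) analyze the binary case for regular programs, with errors that add over subintervals.

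Lemma 3 differs in two ways. It allows errors that grow as the square root of the length, which gives the threshold $C\delta H$. It also allows bounded depth, which keeps the sample complexity polynomial near that threshold. Summing quadratic remainders over scales is in the spirit of the sewing lemma (Gubinelli, 2004).

**Covers and lower bounds.** Lemma 2(b) is the minimax argument for coverability used by Amortila et al. (2024). Hiding labels in a large observation space is a standard device (Sekhari et al., 2021; Jia et al., 2023). Appendix E combines it with a classical linear fingerprint, so that the environment needs to depart from the simulator only on rare events.

## Appendix B. Analysis of the Prediction Step

### B.1 Proof of Lemma 1

Fix any policy and condition on its internal randomness. Summing out one step at a time shows that its real and simulated $\ell$-step trajectories have Hellinger affinity at least $(1-\delta/2)^\ell$. Their squared Hellinger distance is thus at most $\ell\delta$.

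By data processing, the same bound holds for $(\nu,\hat\nu)$ and for $(u,\hat u)$, where $u=U_{ij}(s,\cdot)$. In particular, $\|u-\hat u\|_1\le2\sqrt{\ell\delta}$.

Let $g=\sqrt\nu-\sqrt{\hat\nu}$. Then $|\nu-\hat\nu|\le2\sqrt{\hat\nu}\,|g|+g^2$, so Cauchy–Schwarz gives

$$\sum w|\nu-\hat\nu|\le2\sqrt{v\ell\delta}+K\ell\delta .$$

Since $\hat u-w\hat\nu=(\hat u-K\hat\nu)_+$, we also have

$$\|w\nu-u\|_1\le\sum w|\nu-\hat\nu|+\zeta+\|\hat u-u\|_1 .\tag{4}$$

This proves the first claim. The second follows from $\nu\le2\hat\nu+2g^2$. ∎

### B.2 Proof of Lemma 2

**(a)** Fix $s$ and $j$, and take the algorithm in the definition of $N_0(\zeta)$. Run its output for one extra episode, so that there are $K=N_0(\zeta)+1$ episodes.

The *null run* uses dynamics $\hat P$, cost $c_j=1$, and no other costs. It can be simulated without real data. Let $\mu$ choose $m\in\{1,\dots,K\}$ uniformly, simulate the first $m-1$ episodes of the null run, and then act as the algorithm would in episode $m$.

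Now fix $E\subseteq\mathbb S_j$ and use the cost $c_j=\mathbf 1\{s_j\notin E\}$ instead. By the accuracy guarantee, the last episode visits $E$ with probability at least $\hat u(E)-\zeta$. This run can be coupled to agree with the null run until the first visit to $E$. The probability of any visit is therefore at most $K\hat\nu(E)$.

Hence $\hat u(E)-K\hat\nu(E)\le\zeta$. Taking $E=\{\hat u>K\hat\nu\}$ gives the first hypothesis. The second holds because $\sum\hat\nu w^2\le K\sum\hat u=K$.

**(b)** For a distribution $\mu$ on $\Pi$, write $\hat u_\mu=\sum_\pi\mu_\pi\hat u_\pi$. For $\epsilon>0$, let

$$f(\mu,\mu')=\sum_\pi\mu'_\pi\sum_{s'}\frac{\hat u_\pi(s')^2}{\hat u_\mu(s')+\epsilon}.$$

This function is continuous, convex in $\mu$ and linear in $\mu'$. Moreover, $f(\mu',\mu')\le\sum_{s'}\max_\pi\hat u_\pi(s')\le C$. By the minimax theorem, some $\mu$ satisfies $f(\mu,\mu')\le C$ for all $\mu'$.

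Letting $\epsilon\to0$ along a convergent subsequence gives a mixture with $\sum\hat u_\pi^2/\hat\nu\le C$ for all $\pi$. So $v=C$ is valid. The inequality $(x-K)_+\le x^2/(4K)$ gives $\zeta=C/(4K)$. ∎

## Appendix C. Proof of Lemma 3

An interval of length $\ell\le L$ has *height* $d=\lceil\log_b\ell\rceil\le D$, and its children have height at most $d-1$. All inductions below are on the height.

For an interval $I$ with breakpoints $t_0<\dots<t_n$, define $\mathbf U$ in the same way as $\mathbf M$. Write $R=M-U$ and $\mathbf R=\mathbf M-\mathbf U$. Given a matrix $Y_{I_q}$ for each child, let $\mathbf S[Y]$ have $Y_{I_q}$ in block $(q-1,q)$ and zeros elsewhere. Then $\mathbf U=(\mathbf I-\mathbf S[U])^{-1}$, and (3) reads

$$\mathbf F=z\big(\mathbf I-\mathbf M+\mathbf M\mathbf S[M]\big)+\mathbf M\mathbf S[X-M],\qquad\mathbf X=\mathbf M+\mathbf F\mathbf X .\tag{5}$$

### C.1 Endpoints

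We claim that $X_I(0)=M_I$ and $X_I(1)=U_I$. Both hold on unit intervals. Assume they hold for the children. At $z=0$ we get $\mathbf F=0$, so $\mathbf X=\mathbf M$. At $z=1$ we get $\mathbf I-\mathbf F=\mathbf M(\mathbf I-\mathbf S[U])$. Since $\mathbf M$ is unitriangular, it is invertible, and $\mathbf X=\mathbf U$.

### C.2 Approximation Error

Let $Q_I(z)=X_I(z)-U_I-(1-z)R_I$. We show that, for complex $|z|\le r$,

$$\|Q_I(z)\|\le8d\,b\,r^2\omega\ell .\tag{6}$$

On unit intervals $Q_I=0$. Otherwise, substitute $X-M=Q-zR$ into (5) to obtain

$$\mathbf F=-z\mathbf R(\mathbf I-\mathbf S[U])+\mathbf M\mathbf S[Q],\qquad\mathbf F\mathbf U=-z\mathbf R+\mathbf M\mathbf S[Q]\mathbf U .\tag{7}$$

Put $\mathbf Q=\mathbf X-\mathbf U-(1-z)\mathbf R$. By (5), $\mathbf Q=z\mathbf R+\mathbf F\mathbf X$. Using (7), the term $z\mathbf R$ cancels:

$$\mathbf Q=\mathbf M\mathbf S[Q]\mathbf U+\mathbf F\big((1-z)\mathbf R+\mathbf Q\big).\tag{8}$$

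Let $e=\sqrt{\omega\ell}$. The blocks of $\mathbf R$, $\mathbf U$ and $\mathbf M$ have norms at most $e$, $1$ and $1+e$, respectively. The definition of $r$ gives $rbe\le1/(32D)$, and hence $e\le1/(128D)$.

The lengths of the children sum to $\ell$, so the induction hypothesis gives

$$\sigma:=\sum_q\|Q_{I_q}\|\le8(d-1)br^2e^2\le re/4 .$$

By (7),

$$f:=\max_p\sum_q\|\mathbf F_{pq}\|\le2rbe+(1+e)\sigma\le\tfrac52rbe\le\tfrac1{12D}.$$

Let $\chi=\max_{p,q}\|\mathbf Q_{pq}\|$. Since $|1-z|\le2r$, equation (8) yields $\chi\le(1+e)\sigma+f(2re+\chi)$. Therefore

$$\chi\le\frac{(1+e)\sigma+5br^2e^2}{1-f}\le\Big(1+\frac1{8D}\Big)\sigma+6br^2e^2\le8d\,br^2e^2 .$$

This proves (6). It follows that $\|X_I(z)\|\le1+2re+re/4\le2$.

The product of at most $B$ such polynomials has norm at most $2^B$ on $|z|\le r$, and it equals $U_{0t}$ at $z=1$. By Cauchy's estimate, its coefficient of $z^j$ has norm at most $2^Br^{-j}$. As $r\ge2$, the coefficients with $j>k$ contribute at most $2^Br^{-k}$.

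### C.3 Word Lengths and Coefficients

We now treat the $M_{ij}$ as formal letters. The constant term of $X_I$ is the single letter $M_I$, so $\mathbf F$ has no constant term.

We claim that words in the coefficient of $z^j$ in $X_I$ have at most $1+2dj$ letters. By induction and (3), the corresponding words in $\mathbf F$ have at most $2+2(d-1)j\le2dj$ letters for $j\ge1$. Multiplying out $\mathbf F^m\mathbf M$ proves the claim. The truncated product therefore has words of at most $B+2Dk$ letters.

Define the *mass* of a polynomial as the sum of the absolute values of its coefficients, with terms in $z^j$ weighted by $(6b)^{-Dj}$. Mass is subadditive and submultiplicative. We claim that $X_I-M_I$ has mass at most $(6b)^{d-D}$. By induction, each row of $\mathbf F$ has total mass at most

$$\phi=2b(6b)^{-D}+b(6b)^{d-1-D}\le\tfrac12(6b)^{d-D}\le\tfrac12 .$$

So $X_I-M_I$ has mass at most $\sum_{m\ge1}\phi^m\le2\phi$, as claimed. Each $X_I$ thus has mass at most $2$, and the product has mass at most $2^B$. This gives $\sum_T|\gamma_T|\le2^B(6b)^{Dk}$. ∎

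## Appendix D. Policy Optimization Analysis of OBOE

### D.1 Proof of Proposition 1

By (2) and Lemma 3,

$$|\mathbb EZ-\mathbb E^\pi c_t|\le2^Br^{-k}\le\frac{\alpha}{8H},\qquad\mathbb EZ^2\le W^2V^{B+2Dk+1}=(HV)^{O(B+Dk)}.$$

The median of means attains error $\epsilon$ with failure probability $\beta$ from $O(\mathbb EZ^2\epsilon^{-2}\log(1/\beta))$ samples. Take $\epsilon=\alpha/(8H)$ and $\beta=\alpha/(2H^2|\Pi|)$.

With probability at least $1-\alpha/(2H)$, every total cost is then estimated within $\alpha/4$, and the output has suboptimality at most $\alpha/2$. The failure event adds at most $\alpha/2$ in expectation. ∎

The same argument, applied to the word made only of unit intervals, gives the importance sampling bound of Section 5.2.

### D.2 Proof of Theorem 1

Use Lemma 2(a), so that $K=v\le2N_0$ and $K\ell\delta\le\zeta^2$. By Lemma 1, the prediction errors are at most $6\zeta$, and we may take $V=\max\{A,4K\}$.

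Apply Proposition 1 with $\omega=36\zeta^2$, $D=1$ and $b=L=H$. Then $B=1$ and

$$r=(192H^{3/2}\zeta)^{-1}\ge\zeta^{-1/2}.$$

Hence $k=O(1+\log(1/\alpha)/\log(1/\zeta))$, which gives the bound.

For the second statement, take $\zeta=(40n)^{-3}$. Then $AHN_0=n^{O(1)}$, and the bound is polynomial in $n$ and $1/\alpha$. ∎

### D.3 Proof of Proposition 2

The case of the starting state $s_0$ is immediate. Fix $s\in\mathbb S_i$ with $i\ge1$, and fix a cost law.

Consider the following environment. From each unflagged state of layer $i-1$, it jumps to the flagged copy of $s$ with probability $\delta/2$. In all other cases it follows the flagged simulator. Flagged states carry the given costs, and unflagged states have cost zero. The simulator is $\delta$-accurate for this environment.

Each of its episodes can be generated from at most one episode started at $s$. The cost of any policy is $\delta/2$ times its cost from $s$, where a history-dependent policy is supplied with a simulated prefix. Accuracy $\delta\zeta/2$ in this environment therefore gives accuracy $\zeta$ from $s$. ∎

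### D.4 Proof of Theorem 2

Use Lemma 2(b) with $K=\sqrt{C/(\ell\delta)}$. Lemma 1 gives prediction errors at most $6\sqrt{C\ell\delta}$. So we may take $\omega=36\lambda/H$ and $V=\max\{A,4C\}$.

**(a)** Take $L=H$, $D=\lceil4/\eta\rceil$ and $b=\lceil H^{1/D}\rceil\le2\Lambda^{\eta/4}$. Then $r\ge\Lambda^{\eta/4}/(384D)$.

If $\Lambda^{\eta/8}<384D$, then $A$ and $H$ are bounded in terms of $\eta$, and importance sampling suffices. Otherwise $r\ge\Lambda^{\eta/8}\ge2$, and

$$Dk=O\big(\eta^{-2}(1+\log(1/\alpha)/\log\Lambda)\big).$$

Proposition 1 gives the claim.

**(b)** Take $b=2$, $D=\lceil\log_2H\rceil$ and $L=\min\{H,\lfloor(128D)^{-2}/\omega\rfloor\}$.

If $L=0$, then $H=O(\lambda\log^2H)$, and importance sampling suffices. Otherwise $r\ge2$, $B=O(1+\lambda\log^2H)$ and $k=O(B+\log(H/\alpha))$. Proposition 1 again gives the claim. ∎

### D.5 Proof of the Upper Bound in Theorem 4

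Let $q=2\ln(eC)\ge2$ and $\kappa=q\rho^2$. Use Lemma 2(b) with $K=C/\sqrt{\kappa\ell}$. We will take $\omega=36\kappa$. Since Lemma 3 is applied only when $r\ge2$, we need only consider intervals with $\kappa\ell\le1$.

We use the following inequality (Rio, 2009, Proposition 2.1). If $q\ge2$ and $\mathbb E[Y|X]=0$, then

$$\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2 .$$

Let $Y_m$ be the likelihood ratio of the real to the simulated trajectory after $m$ steps. In the simulator it is a martingale with $|Y_{m+1}-Y_m|\le\rho Y_m$. Applying the inequality to $Y_m$, and then to $Y_m-1$, gives

$$\|Y_m\|_q^2\le(1+\kappa)^m,\qquad\|Y_\ell-1\|_q^2\le(1+\kappa)^\ell-1\le2\kappa\ell .$$

Under $\hat\nu$ we have $\|w\|_1\le1$ and $\|w\|_2^2\le C$. Interpolation gives $\|w\|_{q/(q-1)}\le C^{1/q}\le\sqrt e$. By Hölder's inequality, $\sum w|\nu-\hat\nu|\le\sqrt{2e\kappa\ell}$.

The simulator is $\rho^2$-accurate, so (4) bounds the prediction error by $6\sqrt{\kappa\ell}$. Lemma 1 bounds the second moment by $4C^2$. The proof in D.4 now applies with $\lambda=\kappa H$. ∎

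## Appendix E. Lower Bounds

We draw the environment at random and run the learner's output as episode $N+1$. The expected cost of that episode is $\mathbb EJ(\hat\pi)$. The class $\Pi$ consists of the open-loop policies $\pi_\theta$, which play the bits of a binary string $\theta$. The environment depends on a uniformly random secret $\theta$.

### E.1 Hidden Marks

At step $t$, the simulator appends to the state a uniformly random token $x_t\in\mathcal X$. The environment has independent, uniformly random subsets $G_t\subset\mathcal X$ of size $\epsilon|\mathcal X|$, where $\epsilon\le\frac12$ is rational.

The environment first decides whether to *mark* the step. It then draws $x_t$ uniformly from $G_t$ if the step is marked, and uniformly from the complement otherwise. The marks are thus functions of the state. Everything else depends on the sets $G_t$ only through the marks.

The *ideal experiment* generates marks and costs by the same rules, but shows the learner independent uniform tokens.

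**Lemma 4.** *Over $N+1$ episodes, the joint laws of $\theta$, the marks and the observations in the two experiments are within total variation $2N(N+1)H/(\epsilon|\mathcal X|)$.*

*Proof.* Given the past, $G_t$ is uniform among the subsets consistent with earlier tokens and their marks. Whatever its own mark, the next token repeats an earlier one with probability at most $N/(\epsilon|\mathcal X|)$. Otherwise it is uniform on the unused tokens, by symmetry. Its law is therefore within $2N/(\epsilon|\mathcal X|)$ of uniform. Sum this over at most $(N+1)H$ draws. ∎

We always take $\mathcal X$ large enough that this distance is as small as required for all $N$ below the claimed bound.

### E.2 The Fingerprint Lock

The lock lasts $h$ steps and has a parameter $p\in(0,1]$. At each step the simulator draws $g_t$. With probability $p$ the step is a *test*, and $g_t$ is uniform in $\mathbb Z_C$. Otherwise $g_t=\bot$, which counts as zero in arithmetic.

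The state stores all past pairs $(g_t,x_t)$ and a register $y\in\mathbb Z_C$, with

$$y_0=0,\qquad y_{t+1}=y_t+g_ta_t .$$

Only $y$ is controlled, so the restart coverability is at most $C$.

Let $\Delta_t=y_t-\sum_{\tau<t}g_\tau\theta_\tau$, which is a function of the state given $\theta$. A *slip* is a test at which $a_t\ne\theta_t$. A slip is *lucky* if $\Delta_{t+1}=0$. We use two facts.

- After a slip, $\Delta_{t+1}$ is uniform. From any state and action, a lucky slip therefore has probability at most $p/C$.
- The value of $\Delta$ changes only at slips. An episode is therefore slip-free exactly when $\Delta_h=0$ and it has no lucky slip.

The environment marks each lucky slip independently with probability $\beta$, and marks nothing else. Its transitions are within total variation $\beta p/C+\epsilon$ of the simulator's. We take $\epsilon\le\delta/4$. The simulator is then $\delta$-accurate whenever $\beta p/C\le\delta/4$.

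### E.3 Proof of Theorem 3

**(a)** Take $h=H$, $\beta=1$ and $p=\min\{1,C\delta/4\}$. The only cost is at the final state. It is $0$ if $\Delta_h=0$ and no step is marked, and $1$ otherwise. Thus it is $0$ exactly on slip-free episodes, and $J(\pi_\theta)=0$.

Compare the ideal experiment with a null experiment in which the final cost is always $1$. They agree until the first slip-free episode. In the null experiment, all actions and observations are independent of $\theta$. Each episode is therefore slip-free with probability

$$\mathbb E\,2^{-\#\text{tests}}=(1-p/2)^h\le e^{-ph/2}.$$

By Lemma 4,

$$\Pr(\text{episode }N+1\text{ is slip-free})\le(N+1)e^{-ph/2}+\tfrac14 .\tag{9}$$

Accuracy $\frac12$ forces $N+1\ge\frac14e^{ph/2}$, which implies the claim.

**(b)** Use the same lock with $h=\lfloor H/2\rfloor\ge H/3$. Let $m\ge H/4$ be the largest odd number not exceeding $H-h$. The next $m$ steps append coin flips to the state, and any remaining step is idle.

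The coins are fair in the simulator. In the environment, they show heads with probability $(1+\sqrt\delta)/2$ after a slip-free lock, and are fair otherwise. This preserves the coverability bound and $\delta$-accuracy. The known cost is $1$ if most coins show tails, and $0$ otherwise.

The derivative of $\Pr(\mathrm{Bin}(m,x)>m/2)$ in $x$ is

$$m\binom{m-1}{(m-1)/2}\big(x(1-x)\big)^{(m-1)/2},$$

which is $\Omega(\sqrt m)$ for $|x-\frac12|\le1/(4\sqrt m)$. Hence

$$J(\pi)=\tfrac12-g\Pr{}^{\pi}(\text{slip-free}),\qquad g=\Omega\big(\min\{1,\sqrt{\delta H}\}\big).$$

Inequality (9) still holds, by comparison with a null experiment in which all coins are fair. Accuracy $g/2$ therefore forces $N+1\ge\frac14e^{ph/2}$. Finally, $ph/2\ge\min\{H,\lambda\}/24$.

**(c)** Fix an integer $k\ge2$, and let $h=H=C\to\infty$. Set

$$\lambda=(2C^2)^{-\eta},\qquad m=2k\ln C,\qquad p=m/H,\qquad\beta=\lambda/(4m).$$

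Then $\beta p/C=\delta/4$. Let $Y$ be the number of marks in an episode, and define

$$F=\sum_{j<k}(-1/\beta)^j\binom Yj,\qquad\Phi=(1+2m/\beta)^{k-1},\qquad\alpha=\frac1{8\Phi}.$$

Let $\mathcal E$ be the event that $\Delta_h=0$ and there are at most $2m$ tests. On $\mathcal E$ we have $Y\le2m$, so $|F|\le\Phi$. Let the final cost be Bernoulli with mean $\frac12-F\mathbf 1_{\mathcal E}/(2\Phi)$.

Under $\pi_\theta$ we have $F=1$, and Markov's inequality gives $\Pr(\mathcal E)\ge\frac12$. So $J(\pi_\theta)\le\frac12-2\alpha$.

In the ideal experiment, condition on $\theta$ and the observed trajectory, and let $n$ be its number of lucky slips. Then $Y\sim\mathrm{Bin}(n,\beta)$, so

$$\mathbb EF=\sum_{j<k}(-1)^j\binom nj ,$$

which vanishes for $1\le n<k$. The cost is therefore a fair coin unless the episode is slip-free or has at least $k$ lucky slips.

In the null experiment with fair costs, an episode has one of these two properties with probability at most

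$$\epsilon_0=e^{-m/2}+(m/C)^k=C^{-k+o(1)}.$$

Coupling the experiments and applying Lemma 4 gives $\mathbb EJ(\hat\pi)\ge\frac12-(N+1)\epsilon_0-\alpha/2$. Accuracy $\alpha$ thus requires $N+1\ge\alpha/(2\epsilon_0)$.

Here $1/\alpha=C^{2\eta(k-1)+o(1)}$. A bound $N\le C^{c}\alpha^{-e}$ would imply $k\le c+2\eta(e+1)(k-1)$. Letting $k\to\infty$ gives $e\ge\frac1{2\eta}-1$. ∎

### E.4 Proof of the Lower Bound in Theorem 4

Let the state consist only of the tokens, so that $C=1$, and take $\epsilon=\frac12$. Mark step $t$ with probability $(1+\rho)/2$ if $a_t=\theta_t$, and with probability $(1-\rho)/2$ otherwise. Then $|P-\hat P|\le\rho\hat P$.

The final cost is $0$ if at least $(\frac12+\frac\rho4)H$ steps are marked, and $1$ otherwise. By Hoeffding's inequality, $J(\pi_\theta)\le e^{-\rho^2H/8}$.

In the null experiment with final cost $1$, the actions are independent of $\theta$. The marks within any one episode are therefore independent fair bits, and they reach the required count with probability at most $e^{-\rho^2H/8}$. Coupling as in (9), the expected suboptimality is at least $\frac34-(N+2)e^{-\rho^2H/8}$. Accuracy $\frac12$ forces $N+2\ge\frac14e^{\rho^2H/8}$. ∎
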